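\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\def \u {\mathbf{u}}
\def \w {\mathbf{w}}
\def \e {\mathbf{e}}
\def \R {\mathbb{R}}
\def \I {\mathcal{I}}
\DeclareMathOperator{\SAReg}{SA-Regret}
\DeclareMathOperator{\DReg}{D-Regret}

\title{A Simpler Proof of the Adaptive-to-Dynamic Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yang, Jin and Zhou proved that the dynamic regret of any online learner is controlled by its strongly adaptive regret and the functional variation. Their proof compares the learner, on each interval, with the minimizer of the first loss function in that interval. We use instead the comparator from the round in which the comparator's loss is \emph{smallest}. This choice removes one of the two variation estimates and the appeal to optimality, and it halves the coefficient of the variation. Averaging over the rounds halves the coefficient again and gives a bound that is attained for every profile of variation. The known bounds for convex, exponentially concave and strongly convex functions follow with no loss in their constants.
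\end{abstract}

\section{Introduction}
In online convex optimization \citep{Zin03}, a learner plays decisions $\w_1,\ldots,\w_T$ from a set $\Omega$. Each $\w_t$ is chosen before the function $f_t:\Omega\to\R$ is revealed, and costs $f_t(\w_t)$. The \emph{static} regret is the amount by which the total cost exceeds that of the best single point of $\Omega$.

When the functions drift, no single point need be a good benchmark, and two other measures are in common use. The \emph{strongly adaptive} regret \citep{Dan15} allows a separate benchmark for each interval $\I\subseteq[T]$ of length $\tau$:
\begin{equation}\label{eqn:sa}
\SAReg(T,\tau)=\max_{|\I|=\tau}\left(\sum_{t\in\I}f_t(\w_t)-\min_{\w\in\Omega}\sum_{t\in\I}f_t(\w)\right).
\end{equation}
The \emph{dynamic} regret \citep{Zin03} allows a separate benchmark $\u_t\in\Omega$ for each round:
\[
\DReg(\u_1,\ldots,\u_T)=\sum_{t=1}^T f_t(\w_t)-\sum_{t=1}^T f_t(\u_t).
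\]
It is largest when each $\u_t$ is a minimizer $\w_t^*$ of $f_t$. The drift is measured by the functional variation \citep{Bes15}
\[
V_T=\sum_{t=2}^T\delta_t,\qquad \delta_t=\max_{\w\in\Omega}|f_t(\w)-f_{t-1}(\w)|.
\]
Given a partition of $[T]$ into intervals $\I_i=[s_i,q_i]$, $i\in[k]$, we write $V_T(i)=\sum_{t=s_i+1}^{q_i}\delta_t$ for the variation inside $\I_i$.

The main theorem of \citet[Theorem 3]{Zha18} links these quantities. For every $k\in[T]$,
\begin{equation}\label{eqn:known}
\DReg(\w_1^*,\ldots,\w_T^*)\leq\min_{\I_1,\ldots,\I_k}\sum_{i=1}^k\big(\SAReg(T,|\I_i|)+2|\I_i|\cdot V_T(i)\big).
\end{equation}
Its proof is already short. We show that part of it is needed only because of the comparator it selects, and disappears when the comparator is selected differently. Our contributions are as follows.
\begin{compactitem}
\item We give a simpler proof of (\ref{eqn:known}), which also replaces $2|\I_i|$ by $|\I_i|-1$. The entire proof is Section~\ref{sec:main}, and it uses only the definitions above.
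\item By a variant of that proof, we reduce the coefficient to $|\I_i|/2$, and we show that the constant $1/2$ cannot be improved.
\item We recover the three dynamic regret bounds of \citet{Zha18} without using their lemmas. The factor of two that we save pays for rounding the interval lengths to integers, a step their derivation omits.
\end{compactitem}

\section{Related Work}
We recall the results that are used below and the proofs that are closest to ours.

\subsection{Static Regret}
Online gradient descent has regret $O(\sqrt{T})$ on convex functions \citep{Zin03}. \citet{Haz07} obtained $O(\log T)$ for strongly convex functions, and $O(d\log T)$ for exponentially concave functions in dimension $d$ by means of online Newton step. These methods appear here only as subroutines.

\subsection{Adaptive Regret}
\citet{HS09} bounded the regret on all intervals by aggregating copies of a static algorithm started at different times. \citet{Ada12} related this scheme to Fixed Share and sharpened its analysis. For convex functions, \citet{Dan15} proved $\SAReg(T,\tau)=O(\sqrt{\tau}\log T)$, which \citet{Jun17} reduced to $O(\sqrt{\tau\log T})$. For exponentially concave and strongly convex functions, \citet{Zha18} introduced improved following the leading history (IFLH), in which an integer $K$ governs how many copies are kept.

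\subsection{Dynamic Regret}
\citet[Proposition 2]{Bes15} analyzed periodically restarted algorithms by showing that, on a block of rounds, the best fixed point loses at most twice the length of the block times its variation. \citet{Zha18} applied that argument to arbitrary partitions to obtain (\ref{eqn:known}). Blocking arguments of the same kind are used by \citet{Jad15}, \citet{Bed19} and \citet{Zhao24}. A short telescoping argument bounds the dynamic regret of the greedy rule $\w_{t+1}=\w_t^*$ by $O(1+V_T)$ for bounded losses \citep{CO21}. It concerns that one rule, whereas (\ref{eqn:known}) holds for every learner.

Another line of work measures the drift by the path-length of the comparators. There, optimal adaptive regret implies optimal dynamic regret for linear losses on the simplex \citep{LS15}, but not on general domains \citep{WZZ26}.

\paragraph{Discussions} The simplest proof of (\ref{eqn:known}) that we know of is the one that \citet{Zha18} adapted from \citet{Bes15}. We keep their plan of using one fixed comparator per interval. Our contribution is the choice of that comparator, which we have not seen used for this purpose, together with the sharp bound in Theorem~\ref{thm:sharp}. The general idea of averaging regret inequalities, used in Theorem~\ref{thm:sharp}, is not new. It appears as a weighting of intervals in \citet{LS15} and \citet{WZZ26}, as a random comparator in \citet{WYY26}, and as a sum of discounted regrets against the individual $\u_t$ in \citet{Ahn24} and \citet{Xie26}.

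\section{From Adaptive to Dynamic}
We begin with the reason for changing the comparator. We then state the conversion and apply it to the three classes of functions.

\subsection{Motivation}
Consider an interval with first round $s$ and variation $V$. We need one point that is nearly as good as $\w_t^*$ in every round $t$ of the interval. In its most compressed form, the earlier argument is
\begin{equation}\label{eqn:old}
f_t(\w_s^*)\leq f_s(\w_s^*)+V\leq f_s(\w_t^*)+V\leq f_t(\w_t^*)+2V.
\end{equation}
It moves from round $t$ to round $s$, exchanges the two points by the optimality of $\w_s^*$, and moves back. The last two steps serve only to compare the numbers $f_s(\w_s^*)$ and $f_t(\w_t^*)$. If we replace $s$ by the round in which this number is smallest, that comparison holds by definition.

The saving cannot be obtained by tightening (\ref{eqn:old}). On $\Omega=[-1,1]$, take $f_1(w)=\epsilon w$ and $f_t(w)=(\epsilon-1)w$ for $t\geq2$, where $0<\epsilon<1$. Then $V=1$, and the first minimizer loses $2-2\epsilon$ in every later round.

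\subsection{Adaptive-to-Dynamic Conversion}
The upper bounds in this subsection hold for arbitrary decisions $\w_t$ and do not require convexity.

\begin{thm}\label{thm:main}
For all $\u_1,\ldots,\u_T\in\Omega$ and every partition of $[T]$ into intervals $\I_1,\ldots,\I_k$,
\[
\DReg(\u_1,\ldots,\u_T)\leq\sum_{i=1}^k\big(\SAReg(T,|\I_i|)+(|\I_i|-1)\cdot V_T(i)\big).
\]
\end{thm}
Setting $\u_t=\w_t^*$ and minimizing over partitions into $k$ intervals gives (\ref{eqn:known}).

The next theorem is a refinement on which nothing else depends. It shows that a change near the middle of an interval matters more than a change near its ends. Define
\[
W_T(i)=\frac{2}{|\I_i|}\sum_{t=s_i+1}^{q_i}(t-s_i)(q_i-t+1)\,\delta_t .
\]
The factors $t-s_i$ and $q_i-t+1$ sum to $|\I_i|$, so $W_T(i)\leq\frac12|\I_i|\cdot V_T(i)$.

\begin{thm}\label{thm:sharp}
For all $\u_1,\ldots,\u_T\in\Omega$ and every partition of $[T]$ into intervals $\I_1,\ldots,\I_k$,
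\[
\DReg(\u_1,\ldots,\u_T)\leq\sum_{i=1}^k\big(\SAReg(T,|\I_i|)+W_T(i)\big).
\]
Moreover, any numbers $\delta_2,\ldots,\delta_T\geq0$ are realized by linear functions on a simplex such that, with $k=1$ and $\u_t=\w_t^*$, equality holds for every learner.
\end{thm}
If $k=1$, $T$ is even and only $\delta_{T/2+1}$ is nonzero, then $W_T(1)=TV_T/2$. Hence the smallest constant that can replace $2$ in (\ref{eqn:known}) is exactly $1/2$.

In applications, it is convenient to treat the interval length as a real parameter. The following consequence of Theorem~\ref{thm:main} permits this.

\begin{lemma}\label{lem:round}
Suppose $\SAReg(T,n)\leq Cn^{\rho}$ for all $n\in[T]$, where $C\geq0$ and $0\leq\rho<1$. Then, for every real $\tau\in(0,T]$,
\[
\DReg(\w_1^*,\ldots,\w_T^*)\leq CT\tau^{\rho-1}+2\tau V_T .
\]
\end{lemma}

The rest of this section uses the following standard conditions.
\begin{ass}\label{ass:1}
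The horizon satisfies $T\geq2$, the set $\Omega\subset\R^d$ is closed and convex with diameter at most $B$, and every $f_t$ is convex with $\|\nabla f_t\|_2\leq G$ on $\Omega$.
\end{ass}

\subsection{Convex Functions}
Under Assumption~\ref{ass:1}, online gradient descent has regret at most $3BG\sqrt{n}$ after any number $n$ of rounds. With this subroutine, and with losses normalized to $[0,1]$, the algorithm of \citet[Theorem 2]{Jun17} guarantees
\begin{equation}\label{eqn:jun}
\SAReg(T,\tau)\leq\big(c+8\sqrt{7\log T+5}\big)\sqrt{\tau}\quad\text{for all }\tau\in[T],\qquad c=\frac{12BG}{\sqrt2-1}.
\end{equation}

\begin{cor}\label{cor:convex}
Every algorithm that satisfies (\ref{eqn:jun}) has
\[
\DReg(\w_1^*,\ldots,\w_T^*)\leq\big(c+8\sqrt{7\log T+5}+2\sqrt{\log T}\big)\max\left\{\sqrt{T},\ \frac{T^{2/3}V_T^{1/3}}{\log^{1/6}T}\right\}.
\]
\end{cor}
The first factor is at most $c+9\sqrt{7\log T+5}$, and also at most $c+8\sqrt5+24\sqrt{\log T}$. These two estimates give the two branches of Corollary~5 of \citet{Zha18}.

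\subsection{Exponentially Concave Functions}
A function $f$ is called $\alpha$-exp-concave when $e^{-\alpha f}$ is concave. For such functions we use the IFLH algorithm of \citet{Zha18}, which takes a subroutine $E$ and an integer $K\geq2$.

In round $t$, IFLH starts a copy $E^t$ of $E$. Let $K^v$ be the largest power of $K$ that divides $t$, and let $e(t)$ be the first multiple of $K^{v+1}$ after $t$. The copy is alive during $[t,e(t)-1]$. The algorithm plays $\w_t=\sum_j p_t^j\w_t^j$, where $\w_t^j$ is the output of the live copy $E^j$. The new copy has weight $p_t^t=1/t$, and the older live copies share the remaining weight in proportion to $p_{t-1}^j\exp(-\alpha f_{t-1}(\w_{t-1}^j))$. When no older copy is alive, we set $p_t^t=1$.

\begin{lemma}\label{lem:iflh}
Suppose every $f_t$ is $\alpha$-exp-concave, and $E$ has static regret at most $R\geq0$ after any number $n\leq T$ of rounds. Then IFLH satisfies
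\[
\SAReg(T,\tau)\leq m\left(R+\frac{\log T}{\alpha}\right),\qquad m=1+\min\big\{\lceil\log_K\tau\rceil,\lfloor\log_KT\rfloor\big\}.
\]
\end{lemma}
This is a slightly sharper form of Theorems 1 and 2 of \citet{Zha18}. For completeness, it is proved in Appendix~\ref{app:iflh}. Under Assumption~\ref{ass:1}, online Newton step meets its hypothesis with $R=5d(1/\alpha+GB)\log T$ \citep[Theorem 2]{Haz07}.

\begin{cor}\label{cor:exp}
Under Assumption~\ref{ass:1}, let every $f_t$ be $\alpha$-exp-concave, and let $\gamma>1$. Then IFLH with $K=\lceil T^{1/\gamma}\rceil$ and online Newton step has
\[
\DReg(\w_1^*,\ldots,\w_T^*)\leq\left((\gamma+1)\Big(\frac{5d+1}{\alpha}+5dGB\Big)+2\right)\max\left\{\log T,\sqrt{TV_T\log T}\right\}.
\]
\end{cor}
This is the dynamic regret bound in Corollary~6 of \citet{Zha18}, with the first factor reduced by $2/\alpha$.

\subsection{Strongly Convex Functions}
A function $f$ is $\lambda$-strongly convex when $f-\frac{\lambda}{2}\|\cdot\|_2^2$ is convex. Under Assumption~\ref{ass:1}, such a function is $\lambda/G^2$-exp-concave, and online gradient descent meets the hypothesis of Lemma~\ref{lem:iflh} with $R=\frac{G^2}{2\lambda}(1+\log T)$. Both facts are from \citet{Haz07}; the second is their Theorem~1.

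\begin{cor}\label{cor:strong}
Under Assumption~\ref{ass:1}, let every $f_t$ be $\lambda$-strongly convex, and let $\gamma>1$. Then IFLH with $K=\lceil T^{1/\gamma}\rceil$, $\alpha=\lambda/G^2$ and online gradient descent has
\[
\DReg(\w_1^*,\ldots,\w_T^*)\leq\left(\frac{\gamma G^2}{\lambda}\Big(3+\frac{1}{\log T}\Big)+2\right)\max\left\{\log T,\sqrt{TV_T\log T}\right\}.
\]
\end{cor}
Corollary~7 of \citet{Zha18} has the same bound with $5$ in place of $3$. As in that paper, none of the three algorithms is given $V_T$.

\section{Analysis}
We prove the two theorems and then the corollaries. The two lemmas, which only the corollaries use, are proved in the appendices.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
Fix $i$, and choose $r\in\I_i$ for which $f_r(\u_r)$ is smallest. By the triangle inequality and then by this choice,
\[
f_t(\u_r)\leq f_r(\u_r)+V_T(i)\leq f_t(\u_t)+V_T(i)\qquad\text{for all }t\in\I_i .
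\]
Apply (\ref{eqn:sa}) with the fixed point $\u_r$, and use this bound in the $|\I_i|-1$ rounds $t\neq r$:
\[
\sum_{t\in\I_i}f_t(\w_t)-\SAReg(T,|\I_i|)\leq\sum_{t\in\I_i}f_t(\u_r)\leq\sum_{t\in\I_i}f_t(\u_t)+(|\I_i|-1)\cdot V_T(i).
\]
Summing over $i$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Put $x_1=0$ and $x_t=\delta_2+\cdots+\delta_t$, so that $f_t(\w)\leq f_r(\w)+|x_t-x_r|$ for all $r$, $t$ and $\w$. Fix $i$ and let $n=|\I_i|$. For every $r\in\I_i$,
\[
\sum_{t\in\I_i}f_t(\w_t)-\SAReg(T,n)\leq\sum_{t\in\I_i}f_t(\u_r)\leq nf_r(\u_r)+\sum_{t\in\I_i}|x_t-x_r|.
\]
The average of the right-hand side over $r\in\I_i$ is
\[
\sum_{r\in\I_i}f_r(\u_r)+\frac1n\sum_{r,t\in\I_i}|x_t-x_r|=\sum_{r\in\I_i}f_r(\u_r)+W_T(i).
\]
Indeed, $\delta_j$ occurs in $|x_t-x_r|$ exactly when $\min\{r,t\}<j\leq\max\{r,t\}$, and for $s_i<j\leq q_i$ there are $2(j-s_i)(q_i-j+1)$ such ordered pairs. Summing over $i$ gives the upper bound.

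For the equality, let $\Omega$ be the simplex in $\R^T$ with vertices $\e_1,\ldots,\e_T$, and define linear functions by
\[
f_t(\e_r)=|x_t-x_r|-\frac1T\sum_{j=1}^T|x_j-x_r|.
\]
(This is the classical Fr\'echet embedding of the points $x_t$, centered at its mean.) No $x_r$ lies strictly between $x_{t-1}$ and $x_t$, so $f_t-f_{t-1}$ equals $\pm\delta_t$ at every vertex. The functions therefore realize the given $\delta_t$. Also, $\sum_tf_t$ is identically zero, and $\sum_tf_t(\e_t)=-W_T(1)$ for $\I_1=[T]$. Thus, for every learner,
\[
\DReg(\w_1^*,\ldots,\w_T^*)\geq\DReg(\e_1,\ldots,\e_T)=\SAReg(T,T)+W_T(1),
\]
which matches the upper bound. \qed

\subsection{Proof of Corollary~\ref{cor:convex}}
Apply Lemma~\ref{lem:round} with $\rho=1/2$, $C=c+8\sqrt{7\log T+5}$ and
\[
\tau=\min\left\{T,\ \big(T\sqrt{\log T}/V_T\big)^{2/3}\right\},
\]
read as $\tau=T$ when $V_T=0$. Then $\tau V_T\leq T\sqrt{\log T}/\sqrt{\tau}$. Hence the dynamic regret is at most $(C+2\sqrt{\log T})\,T/\sqrt{\tau}$, which is the stated bound. \qed

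\subsection{Proof of Corollaries~\ref{cor:exp} and \ref{cor:strong}}
Since $\log_KT\leq\gamma$, Lemma~\ref{lem:iflh} bounds the strongly adaptive regret, for all lengths, by $C=(\gamma+1)(R+\alpha^{-1}\log T)$. Apply Lemma~\ref{lem:round} with $\rho=0$ and $\tau=\min\{T,\sqrt{T\log T/V_T}\}$, again read as $T$ when $V_T=0$. Then $\tau V_T\leq(T\log T)/\tau$, so
\[
\DReg(\w_1^*,\ldots,\w_T^*)\leq(C+2\log T)\frac{T}{\tau}=\left(\frac{C}{\log T}+2\right)\max\left\{\log T,\sqrt{TV_T\log T}\right\}.
\]
Substituting $R=5d(1/\alpha+GB)\log T$ gives Corollary~\ref{cor:exp}. For Corollary~\ref{cor:strong}, we have
\[
C=\frac{(\gamma+1)G^2}{2\lambda}(1+3\log T)\leq\frac{\gamma G^2}{\lambda}(1+3\log T),
\]
because $\gamma>1$. \qed

\section{Conclusions and Future Work}
On each interval, the comparator from the round of smallest loss stays within the local variation of every other comparator's loss. This one observation proves the adaptive-to-dynamic conversion with half the original coefficient. Averaging over the rounds gives the optimal constant $1/2$.

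The equality case of Theorem~\ref{thm:sharp} uses linear functions. We have not determined the best bound when the strong convexity or exp-concavity parameter and the gradient bound are fixed.

\appendix
\section{Proof of Lemma~\ref{lem:round}}
Let $k=\min\{\lfloor T/\tau\rfloor,T\}$, and split $[T]$ into $k$ intervals whose lengths differ by at most one. By concavity and $k\leq T/\tau$,
\[
\sum_{i=1}^k|\I_i|^{\rho}\leq k^{1-\rho}T^{\rho}\leq T\tau^{\rho-1}.
\]
If $k=T$, then $|\I_i|-1=0$. Otherwise $k=\lfloor T/\tau\rfloor\geq T/(2\tau)$, so $|\I_i|-1\leq T/k\leq2\tau$. The lemma now follows from Theorem~\ref{thm:main} and $\sum_iV_T(i)\leq V_T$. \qed

\section{Proof of Lemma~\ref{lem:iflh}}\label{app:iflh}
The weight argument follows \citet{HS09} and \citet{Ada12}, and the covering is that of \citet{Zha18}, expressed through divisibility.

For a copy $E^j$ that is alive in round $t$, exp-concavity gives
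\[
\widehat p_t^{\,j}:=\frac{p_t^j\,e^{-\alpha f_t(\w_t^j)}}{\sum_lp_t^l\,e^{-\alpha f_t(\w_t^l)}}\geq p_t^j\,e^{\alpha(f_t(\w_t)-f_t(\w_t^j))}.
\]
If $E^j$ is still alive in round $t+1$, then $p_{t+1}^j\geq\frac{t}{t+1}\widehat p_t^{\,j}$, since removing other copies can only increase its share. Starting from $p_j^j\geq1/j$, we obtain
\[
1\geq\widehat p_q^{\,j}\geq\frac1q\exp\left(\alpha\sum_{t=j}^q\big(f_t(\w_t)-f_t(\w_t^j)\big)\right)
\]
for every round $q\leq T$ in which $E^j$ is alive. So, against any fixed point, the regret of IFLH on $[j,q]$ is at most $R+\alpha^{-1}\log T$.

Now take an interval $[s,s+\tau-1]\subseteq[T]$, and set $t_1=s$ and $t_{l+1}=e(t_l)$. By induction, $K^{l-1}$ divides $t_l$. Since the sequence is strictly increasing, $t_{m+1}\geq K^m$ and $t_{m+1}\geq t_m+K^{m-1}\geq s+K^{m-1}$. By the definition of $m$, either $K^m>T$ or $K^{m-1}\geq\tau$, and in both cases $t_{m+1}\geq s+\tau$. The interval thus splits into at most $m$ pieces, each an initial segment of the life of one copy $E^{t_l}$. Adding the bounds for these pieces proves the lemma. \qed

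\end{document}
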